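\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\pf}{\noindent\textbf{Proof :} }

\begin{document}

\title{A Sharp Worst-Case Condition for Synchronization\\ in Driven Rate Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network of identical rate units with a common input, synchrony is
flow-invariant as soon as all units have the same total incoming weight.
Pham and Slotine stated that it is globally stable when $\mu\alpha<1$,
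where $\mu$ is the maximum slope of the sigmoid and $\alpha$ bounds from
above the symmetric part of the weight matrix. We show that no positive
$\alpha$ is small enough, and we find the exact replacement. Let $\beta$
bound the norm of the antisymmetric part, with $\alpha,\beta>0$. Then
global synchronization holds for all such networks, of all sizes, with all
sigmoids and all common inputs, if and only if
$\mu\alpha+\mu^2\beta^2/4\le1$. Beyond this parabola we construct a purely
inhibitory network, a sigmoid and a periodic common input for which an
open set of initial states never synchronizes, although synchrony is
locally exponentially stable. When inputs may differ between units, the
same parabola is the exact worst-case limit for forgetting initial
conditions, for each fixed sigmoid. In particular, diagonal stability does
not imply contraction of a driven network, which answers a question of
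Kozachkov, Ennis and Slotine.
\end{abstract}

\section{Introduction}

Common input is one of the simplest causes of synchrony. A neuron can
respond to a fluctuating stimulus in the same way on every
trial~\cite{Mainen}, and identical elements which forget their initial
states must agree when they are driven together. Contraction
theory~\cite{LohSlo} makes this argument precise. It is natural to ask how
much recurrent coupling the argument can tolerate.

Pham and Slotine~\cite[section 3.1.4]{PhamSlo} address this question for
the rate model
\begin{equation}\label{model}
\dot x_i=-x_i+\phi\Big(\sum_{j\ne i}k_{ij}x_j\Big)+u_i(t),
\qquad i=1,\dots,n.
\end{equation}
If the inputs are equal and the matrix $K=(k_{ij})$ has equal row sums,
the subspace $\{x_1=\dots=x_n\}$ is flow-invariant. Let $\lmax(K)$ be the
largest eigenvalue of the symmetric part of $K$. They observe that for
linear $\phi$ of slope $\mu$, the condition $\mu\lmax(K)<1$ gives
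contraction, and hence synchronization. They then state that the same
condition works for a sigmoid of maximum slope $\mu$.

Several facts support this statement. Constant inputs do lead to a unique
globally stable equilibrium~\cite{Matsuoka,Forti}. Symmetric weights do
give contraction, at a known rate~\cite{KES,Centorrino}. Linearization
around synchrony, as in~\cite{Pecora}, always predicts stability. For
nonsymmetric weights, Kozachkov, Ennis and Slotine~\cite{KES} showed that a
\emph{constant} contraction metric need not exist. They left open whether
the driven network is nevertheless contracting whenever $\mu K-I$ is
diagonally stable, a conjecture they attribute to~\cite{Revay}. More
recently, Gokhale, Proskurnikov, Kawano and Bullo~\cite{Gokhale} gave
matrix inequalities certifying contraction for general weights. The
failure of such a certificate, however, does not show that trajectories
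fail to converge.

In this paper, we show that the statement for sigmoids is false, and we
determine exactly how much of it can be kept. Fix $\alpha,\beta,\mu>0$, and
consider all networks with $\lmax(K)\le\alpha$ whose antisymmetric part has
norm at most $\beta$. The dividing line is
\begin{equation}\label{parabola}
\mu\alpha+\tfrac14\mu^2\beta^2\le1 .
\end{equation}
\begin{itemize}
\item If (\ref{parabola}) holds, all these networks forget their initial
conditions exponentially, and those with equal row sums synchronize under
equal inputs. For concurrent synchronization, the bounds are only needed
transversally to the invariant subspace (theorem~\ref{th:suff}).
\item If (\ref{parabola}) fails, there is a purely inhibitory network in
the class, with equal row sums, a suitable sigmoid and \emph{equal}
periodic inputs, in which an open set of initial states never synchronizes
(theorem~\ref{th:main}). This is the main result.
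\item If unequal inputs are allowed, (\ref{parabola}) is necessary for
forgetting initial conditions with \emph{each} fixed sigmoid, and the
guaranteed rate is optimal over the class (theorem~\ref{th:unequal}).
\end{itemize}

The difficulty in the second point is that the units are identical and the
only available signal is one scalar shared by all of them. Near synchrony
they all have the same slope, and the antisymmetric weights are harmless.
We use populations of very different sizes, oscillating with very different
amplitudes, so that the shared signal moves them across a corner of the
sigmoid one at a time. Strong inhibition converts this sequence into a
rotating projection, which amplifies differences between units at nearly
the largest possible rate. The resulting networks are very large: the
threshold is a worst case over all sizes.

Section 2 sets the notation and proves the sufficient condition. Section 3
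constructs the networks with equal inputs. Section 4 treats unequal inputs.
Section 5 gives small examples, including a counterexample with three
units.

\section{Basic Tools}

\subsection{Rate models}

We write (\ref{model}) as $\dot x=-x+\phi(Kx)+u(t)$, where $K$ has zero
diagonal and $u$ is continuous. The time constant has been scaled to one.
States are scalar; vector states with a componentwise nonlinearity give
independent copies of the same model.

An \emph{activation} is a smooth function with $0\le\phi'\le\mu$. A
\emph{sigmoid of maximum slope} $\mu$ is a bounded activation whose
derivative is positive, increases strictly to the value $\mu$, and then
decreases strictly. Replacing $\phi$ by $\phi(\cdot/\mu)$ and $K$ by
$\mu K$, \emph{we take $\mu=1$ in the proofs of all theorems}.

For a square matrix $A$, put $A_s=(A+A^\top)/2$ and $A_a=(A-A^\top)/2$, and
let $\lmax(A)$ be the largest eigenvalue of $A_s$. Vector norms are
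Euclidean and matrix norms are operator norms. For $\alpha\in\R$ and
$\beta>0$, define
\[
\kappa=\kappa(\alpha,\beta)=\tfrac12\Big(\alpha+\sqrt{\alpha^2+\beta^2}\Big).
\]
This is the positive root of $\kappa^2=\alpha\kappa+\beta^2/4$, so
(\ref{parabola}) is equivalent to $\mu\kappa\le1$.

\subsection{Convergence to a synchronization subspace}

Divide the units into groups, and let $\sM$ be the subspace of states which
are constant on each group. Following~\cite{PhamSlo}, let $V$ be a matrix
whose rows are an orthonormal basis of $\sM^\perp$.

\begin{theorem}\label{th:suff}
Assume that $K\sM\subset\sM$ and $u(t)\in\sM$ for all $t$. Assume that
$A=VKV^\top$ satisfies $\lmax(A)\le\alpha$ and $\|A_a\|\le\beta$, where
$\alpha\in\R$ and $\beta>0$. Then $P=2\kappa I-A_s$ is positive definite
and, for any activation, the function $E=(Vx)^\top P\,Vx$ satisfies
\[
\dot E\le-2(1-\mu\kappa)E .
\]
If (\ref{parabola}) holds, possibly with equality, all solutions converge
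exponentially to $\sM$.
\end{theorem}

\pf The matrix $P$ is positive definite because $2\kappa>\alpha$. Put
\[
\xi=e^{(1-\kappa)t}Vx,\qquad w=e^{(1-\kappa)t}V\phi(Kx),\qquad
\eta=e^{(1-\kappa)t}V\big(Kx-\phi(Kx)\big).
\]
Since $VK=AV$ and $Vu=0$, we have $w=\dot\xi+\kappa\xi$ and $\eta=A\xi-w$.
For $i,j$ in the same group, let $v_{ij}=V(e_i-e_j)$. Both $\phi(y)$ and
$y-\phi(y)$ are nondecreasing, so
\begin{equation}\label{pair}
\ip{v_{ij}}{w}\ip{v_{ij}}{\eta}\ge0 .
\end{equation}
The sum of these products over unordered pairs, each divided by the size of
its group, is $\ip w\eta$. Expanding $\ip w\eta$ in terms of $\xi$ and using
$\kappa^2=\alpha\kappa+\beta^2/4$ gives
\begin{equation}\label{identity}
\begin{split}
-\frac12\frac{d}{dt}\,\xi^\top P\xi
={}&\ip w\eta+\big|\dot\xi-\tfrac12A_a\xi\big|^2\\
&+\kappa\,\xi^\top(\alpha I-A_s)\xi+\tfrac14\,\xi^\top(\beta^2I+A_a^2)\xi .
\end{split}
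\end{equation}
All four terms are nonnegative, which proves the differential inequality.

To include the case $\kappa=1$, we show that $\xi^\top P\xi$ shrinks by a
fixed factor over each unit time interval. Suppose not. After time shifts
and scalar normalization, there is a sequence of triples $(\xi,w,\eta)$ on
$[0,1]$, satisfying the relations above, with $\xi(0)^\top P\xi(0)=1$ and
such that the integrals of all four terms in (\ref{identity}) tend to zero.
Pass to a subsequence along which $\xi(0)$ converges. By the second term,
$\xi$ converges uniformly to a nonzero solution of $\dot\xi=A_a\xi/2$, and
$\dot\xi,w,\eta$ converge in $L^2$. By the last two terms, the limit
satisfies $A_s\xi=\alpha\xi$ and $\ddot\xi=-\beta^2\xi/4$. Hence
\[
\eta=\dot\xi+(\alpha-\kappa)\xi=\dot w/\kappa .
\]
By the first term, every product (\ref{pair}) vanishes in the limit. Thus
$\ip{v_{ij}}w$ is a sinusoid of frequency $\beta/2>0$ with constant square,
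so it is zero. The $v_{ij}$ span the transverse space, whence $w=0$ and
$\dot\xi=-\kappa\xi$. But $\dot\xi=A_a\xi/2$ preserves $|\xi|\ne0$, a
contradiction.\ $\Box$

\begin{coro}\label{cor:suff}
Assume $\lmax(K)\le\alpha$ and $\|K_a\|\le\beta$, with $\beta>0$, and assume
(\ref{parabola}). For any activation and any input, any two solutions of
(\ref{model}) approach each other exponentially. If the row sums are equal
and the inputs are equal, all solutions synchronize exponentially.
\end{coro}

\pf Apply theorem~\ref{th:suff} to two disconnected copies of the network,
grouping each unit with its copy. Then $V=(I,-I)/\sqrt2$ and $A=K$. For the
last claim, let one of the two solutions be synchronous.\ $\Box$

\medskip\noindent{\bf Remarks}
\begin{itemize}
\item \emph{Relation to known tests.} Identity (\ref{identity}) is an
explicit instance of the circle criterion~\cite{Khalil}, of the same kind
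as the certificates in~\cite{Gokhale}. Inequalities such as (\ref{pair})
are standard for repeated nonlinearities~\cite{DAmato}. As $\beta\to0$ one
recovers the rate $1-\mu\max(\alpha,0)$ of~\cite{Centorrino}. Our
contribution is the boundary case and, above all, the converse.
\item \emph{Where the original argument stops.} The Jacobian of
(\ref{model}) is $-I+DK$, with $D=\mathrm{diag}\,\phi'(Kx)$. If the row
sums are equal, $D$ is scalar at synchrony. For a sigmoid, $\phi'$ is
uniformly continuous, so $\mu\lmax(K)<1$ makes the Jacobian uniformly
negative definite in a tube around synchrony. This gives local exponential
stability. Farther away $D$ is not scalar, and $K_a$ contributes to the
symmetric part of $DK$. The general theorems of~\cite{PhamSlo} are not
affected.
\item \emph{Excitatory weights.} If all $k_{ij}\ge0$, then
$v^\top DKv\le\mu\sum k_{ij}|v_i||v_j|\le\mu\lmax(K)|v|^2$. The original
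statement is therefore correct in this case.
\end{itemize}

\subsection{Populations}\label{sec:pop}

The following construction removes self-connections. Let $B$ be a square
matrix and let $s_j\ge2$ be integers. Replace index $j$ by a population of
$s_j^2$ units. Give the connection from a unit of population $l$ to a
different unit of population $j$ the weight
\[
\frac{B_{jl}}{s_js_l}\quad(l\ne j),\qquad\qquad
\frac{B_{jj}}{s_j^2-1}\quad(l=j).
\]
Let $K$ be the resulting matrix, with zero diagonal. On a state taking the
value $x_j$ throughout population $j$, it acts by
\begin{equation}\label{quotient}
s_j(Kx)_j=\sum_lB_{jl}\,s_lx_l .
\end{equation}
The $s_jx_j$ are orthonormal coordinates for such states. On vectors of sum
zero supported in population $j$, the matrix $K$ acts as the scalar
$-B_{jj}/(s_j^2-1)$. Thus $K$ is orthogonally similar to the direct sum of
$B$ and a diagonal matrix made of these scalars.

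\section{Main discussion}

We now show that (\ref{parabola}) cannot be relaxed, even under equal
inputs.

\begin{theorem}\label{th:main}
Let $\alpha,\beta,\mu>0$ satisfy $\mu\alpha+\mu^2\beta^2/4>1$. There exist
a size $n$, a sigmoid of maximum slope $\mu$, a smooth periodic input
$u_1=\dots=u_n$, and a matrix $K$ with zero diagonal, negative off-diagonal
entries and equal row sums, such that
\[
\lmax(K)<\min(\alpha,1/\mu),\qquad\|K_a\|<\beta,
\]
and such that the solutions of (\ref{model}) starting in some nonempty open
set stay bounded away from $\{x_1=\dots=x_n\}$ for all $t\ge0$.
\end{theorem}

Section~\ref{sec:plane} finds a stable oscillation in a planar system just
outside the parabola. Section~\ref{sec:inhib} reproduces it with scalar
nonlinearities which are switched individually. Section~\ref{sec:common}
obtains the switching from a common input.

\subsection{A rotating projection}\label{sec:plane}

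Identify $\R^2$ with $\C$. Fix a point $z_0=\alpha_0+\ii\beta_0$ with
\[
\alpha_0,\beta_0>0,\qquad\alpha_0+\beta_0^2/4=1 .
\]
For $\epsilon>0$, write $z=(1+\epsilon)z_0=\rho e^{2\ii\psi}$, where
$0<\psi<\pi/4$. Then $\rho\cos^2\psi=(|z|+\re z)/2=1+\epsilon$. Put
\[
\omega=\rho\sin\psi\cos\psi,\qquad\tau=2\pi/\omega,\qquad
r=(1+\alpha_0)\epsilon\tau,\qquad T=\tau+r .
\]
Note that $\psi$ and $\rho\tau$ do not depend on $\epsilon$. Define sectors
by
\[
\Sigma(\vartheta)=\{ce^{\ii\varphi}:c\ge0,\ 0\le\varphi\le\vartheta\}
\quad(0\le\vartheta<\pi),\qquad
\Sigma(\vartheta+\pi)=-\Sigma(\vartheta).
\]
With $\vartheta(t)=\omega t+\pi/2-\psi$, let
\[
S(t)=\begin{cases}\Sigma(\vartheta(t)),&0\le t<\tau,\\
\{v:\im v\le1\},&\tau\le t<T.\end{cases}
\]
These are closed convex sets containing $0$. Writing $\proj$ for the
nearest-point projection, consider
\begin{equation}\label{planar}
\dot\xi=-\xi+\proj_{S(t)}(z\xi).
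\end{equation}
The first phase amplifies the state, and the short second phase regulates
its amplitude.

\begin{lemma}\label{lem:plane}
For all small $\epsilon>0$, the time-$T$ map of (\ref{planar}) has a fixed
point $\xi_\circ\ne0$, near which it is a strict contraction in some norm
$\|\cdot\|_\circ$.
\end{lemma}

\pf Let $\xi_*=\ii e^{-2\ii\psi}$, so that $z\xi_*=\ii\rho$. In the first
phase, write $\xi=e^{\ii\omega t}\xi_*(a+\ii b)$. Then
$e^{-\ii\vartheta}z\xi=\rho e^{\ii\psi}(a+\ii b)$. As long as
\begin{equation}\label{valid1}
0<\arg\big(e^{\ii\psi}(a+\ii b)\big)<\pi/2,
\end{equation}
the projection lies on the leading edge of the sector and equals
$\rho(a\cos\psi-b\sin\psi)e^{\ii\vartheta}$. Substituting in
(\ref{planar}), the cross terms cancel by the choice of $\omega$, and
\begin{equation}\label{phase1}
\dot a=\epsilon a,\qquad\dot b=(\epsilon-\rho)b .
\end{equation}
In the second phase, write $\xi=\xi_*(a+\ii b)$. As long as
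\begin{equation}\label{valid2}
\im(z\xi)=\rho a>1,
\end{equation}
the projection is $-\rho b+\ii$, and
\begin{equation}\label{phase2}
\dot a+\ii\dot b=-(a+\ii b)+e^{2\ii\psi}(1+\ii\rho b).
\end{equation}
Following (\ref{phase1}) for time $\tau$ and (\ref{phase2}) for time $r$
gives a triangular affine map
\begin{align*}
a&\mapsto e^{-\alpha_0\epsilon\tau}a+O(\epsilon)\,b+r\cos2\psi+O(\epsilon^2),\\
b&\mapsto\big(e^{-\rho\tau}+O(\epsilon)\big)b+O(\epsilon).
\end{align*}
For small $\epsilon$ both eigenvalues lie in $(0,1)$. Since
$\cos2\psi=\alpha_0/|z_0|$, the fixed point is
\[
a=\frac{1+\alpha_0}{|z_0|}+O(\epsilon),\qquad b=O(\epsilon),
\]
and these estimates hold along its whole trajectory. There the argument in
(\ref{valid1}) is $\psi+O(\epsilon)$, and $\rho a=1+\alpha_0+O(\epsilon)$.
So (\ref{valid1}) and (\ref{valid2}) hold strictly, and near the fixed point
the affine map is the time-$T$ map of (\ref{planar}).\ $\Box$

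\subsection{Projections from strong inhibition}\label{sec:inhib}

Fix $\epsilon$ as in lemma~\ref{lem:plane}. We now confine an
$m$-dimensional state near a plane by a large negative symmetric term,
which costs nothing in $\lmax$. Imposing constraints by high gain is an old
idea in neural optimization circuits~\cite{Kennedy}, and the passage to the
limit below is a standard monotonicity argument~\cite{Brezis}.

For $m\ge3$, define the real-linear map $G:\C\to\R^m$ by
\[
(Gv)_j=\sqrt{2/m}\,\im\big(e^{\ii\pi j/m}\,\bar v\big),\qquad j=1,\dots,m.
\]
It is an isometry, because $\sum_j\sin^2(\pi j/m-\varphi)=m/2$. Regarding
multiplication by $z$ as a real $2\times2$ matrix, let
\[
W=GzG^\top-m^2(I-GG^\top).
\]
This matrix is normal and invertible, with $\lmax(W)=\re z$ and
$\|W_a\|=\im z$.

For $1\le p\le m$, let $\sC_p=\{w\in\R^m:w_j\ge0\text{ for }j\ge p\}$ and
$I_p=[\pi(p-1)/m,\pi p/m)$. Reading angles modulo $2\pi$, put
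\[
\sC(t)=\begin{cases}
\sC_p,&t<\tau,\ \vartheta(t)\in I_p,\\
-\sC_p,&t<\tau,\ \vartheta(t)\in\pi+I_p,\\
\{w:w_m\le\sqrt{2/m}\},&\tau\le t<T.\end{cases}
\]
The formula for $G$ shows that $GS(t)\subset\sC(t)$. The map
$F(t,y)=\proj_{\sC(t)}y$ acts separately on each coordinate, is
$1$-Lipschitz, and vanishes at $y=0$.

\begin{lemma}\label{lem:trap}
For all large $m$, there are a compact convex set
$\sT\subset\R^m\setminus\{0\}$ with nonempty interior and numbers
$Y,\Delta>0$ with the following properties. Suppose that
\[
\zeta(0)\in\sT,\qquad\dot\zeta=-\zeta+w,\qquad|w|\le|W\zeta|
\quad\text{on }[0,T].
\]
Then $|W\zeta|\le Y$ on $[0,T]$. If moreover
$\int_0^T|w-F(t,W\zeta)|\,dt\le\Delta$, then $\zeta(T)$ lies in the interior
of $\sT$.
\end{lemma}

\pf Let $h(\zeta)=m^2|(I-GG^\top)\zeta|^2$ and
\[
\sT=\{\zeta:\|G^\top\zeta-\xi_\circ\|_\circ\le\delta,\ h(\zeta)\le\delta^4\},
\]
where $\delta<\|\xi_\circ\|_\circ$ is small and will be chosen independently
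of $m$. It is enough to prove that the exact system, $w=F(t,W\zeta)$, sends
$\sT$ into its interior. For fixed $m$, the existence of $Y$ and $\Delta$
then follows from compactness and Gronwall's inequality.

Take any sequence $m\to\infty$ and exact solutions starting in the
corresponding sets $\sT$. Put $\xi_m=G^\top\zeta$,
$g_m=G^\top w=\dot\xi_m+\xi_m$ and $h_m=h(\zeta)$. For $v\in S(t)$ we have
$Gv\in\sC(t)$, so $\ip{W\zeta-w}{w-Gv}\ge0$. Split this inner product along
the range of $G$ and its orthogonal complement. The second part is
$-\dot h_m/2-h_m-|(I-GG^\top)w|^2$. Hence
\begin{equation}\label{vi}
\tfrac12\dot h_m+h_m\le\ip{z\xi_m-g_m}{g_m-v}\qquad\text{for all }v\in S(t).
\end{equation}

\emph{Compactness.} Taking $v=0$ gives
\[
\frac d{dt}\big(h_m+|\xi_m|^2\big)+|g_m|^2
\le2\ip{(z+1)\xi_m}{g_m}-|g_m|^2\le(\rho+1)^2|\xi_m|^2 .
\]
Thus $h_m$, $\xi_m$ and $\int_0^T|g_m|^2$ are bounded independently of $m$.
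Along a subsequence, $\xi_m\to\xi$ uniformly and $g_m\to g=\dot\xi+\xi$
weakly in $L^2$.

\emph{The limit satisfies $g(t)\in S(t)$ almost everywhere.} Fix
$\varphi\in(0,\pi]$ and let $j=\lceil m\varphi/\pi\rceil$. Since
$|\zeta-G\xi_m|=O(1/m)$, the function $\sqrt{m/2}\,\zeta_j$ converges
uniformly to $\im(e^{\ii\varphi}\bar\xi)$. Therefore
\[
\sqrt{m/2}\,w_j\to\im(e^{\ii\varphi}\bar g)
\quad\text{in the sense of distributions.}
\]
In the first phase, $w_j\ge0$ whenever $\vartheta(t)\in(0,\varphi)$, and
this inequality passes to the limit. Use a countable dense set of angles
$\varphi$ containing $\pi$. For almost every $t$ with
$\vartheta(t)\in(0,\pi)$, we obtain $\im(e^{\ii\varphi}\bar g(t))\ge0$ for
all $\varphi\in[\vartheta(t),\pi]$. The two endpoint inequalities say that
$g(t)\in\Sigma(\vartheta(t))$. The other half-turn is the same with signs
reversed. In the second phase, $\varphi=\pi$ gives $\im g\le1$.

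\emph{Comparison with the planar system.} Let
$v(t)=\proj_{S(t)}(z\xi(t))$. Since $g\in S(t)$, we have
$\ip{z\xi-v}{g-v}\le0$, that is, $\ip{z\xi-g}{g-v}\le-|g-v|^2$. Multiply
(\ref{vi}) by $2e^{2t}$ and integrate. By weak lower semicontinuity of the
$L^2$ norm,
\[
0\le e^{2T}\limsup h_m(T)\le\delta^4-2\int_0^Te^{2t}|g-v|^2\,dt .
\]
It follows that $\limsup h_m(T)<\delta^4$. It also follows that $\xi$
solves (\ref{planar}) with an added forcing $g-v$ of $L^2$ norm at most
$\delta^2$. For small $\delta$, lemma~\ref{lem:plane} and Gronwall's
inequality give
\[
\|\xi(T)-\xi_\circ\|_\circ\le q\delta+C\delta^2,
\]
where $q<1$ and $C$ depend only on the planar system. Choose $\delta$ so
that $q+C\delta<1$. Then every sequence of exact solutions as above has a
subsequence whose endpoints eventually lie in the interior of $\sT$. So the
claim cannot fail for infinitely many $m$.\ $\Box$

\subsection{Switching by a common input}\label{sec:common}

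\noindent\textbf{Proof of theorem~\ref{th:main} :} Here $\kappa>1$. The
point $z_0=(\alpha+\ii\beta)/\kappa$ lies on the parabola, so $\alpha_0<1$.
Choose $\epsilon$ as in lemma~\ref{lem:plane}, small enough that
\begin{equation}\label{margin}
\re z<\min(\alpha,1),\qquad\im z<\beta .
\end{equation}
Fix $m,W,\sT,Y,\Delta$ as in lemma~\ref{lem:trap}. The only remaining
parameter is a large integer $R$.

\emph{The weights.} Let $\nu=\alpha_0/2$ and $s_j=R^{2(m+1-j)}$ for
$j=0,\dots,m$. With $s=(s_0,\dots,s_m)^\top$, apply section~\ref{sec:pop} to
\[
B=\begin{pmatrix}0&0\\ f&W\end{pmatrix}-\nu ss^\top,\qquad
f=-\frac1{s_0}W(s_1,\dots,s_m)^\top=O(R^{-2}).
\]
The network has $n=|s|^2$ units. Since $Bs=-\nu ns$, all row sums of $K$
equal $-\nu n$. As $R\to\infty$, all off-diagonal weights tend to $-\nu$ and
the scalars $-B_{jj}/(s_j^2-1)$ tend to $\nu<\re z$. Also
$\lmax(B)\le\re z+|f|$ and $\|B_a\|\le\im z+|f|$. By (\ref{margin}), $K$ has
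all the required properties for large $R$.

\emph{Reduced equations.} Let $\sM'$ be the subspace of states which are
constant on each population. It is flow-invariant under any common input
$u$. On $\sM'$, use the linear coordinates
\[
\zeta_j=s_j(x_j-x_0)\quad(1\le j\le m),\qquad
\theta=-\nu\sum_{l=0}^ms_l^2x_l .
\]
Synchrony corresponds to $\zeta=0$. Put $y=W\zeta$. By (\ref{quotient}),
$(Kx)_0=\theta$ and $(Kx)_j=\theta+y_j/s_j$. The dynamics on $\sM'$ are
therefore
\begin{align}
\dot\zeta&=-\zeta+w,\qquad
w_j=s_j\big[\phi(\theta+y_j/s_j)-\phi(\theta)\big],\label{zeta}\\
\dot\theta&=-\theta-\nu n\big(\phi(\theta)+u\big)
-\nu\sum_{j=1}^ms_jw_j .\label{theta}
\end{align}
Whatever $\theta$ does, $|w|\le|y|$. So if $\zeta(0)\in\sT$, then
$|w|\le|y|\le Y$ on $[0,T]$.

\emph{The ideal schedule.} Let $\phi_0(y)=\max(-1,\min(y,1))$, and define
\[
\theta^\circ(t)=\begin{cases}
-1+1/(Rs_p)&\text{when }\sC(t)=\sC_p,\\
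1-1/(Rs_p)&\text{when }\sC(t)=-\sC_p,\\
1-\sqrt{2/m}\,/s_m&\text{when }\tau\le t<T.\end{cases}
\]
Insert $\phi_0$ and $\theta^\circ$ in the formula for $w_j$. For $|y|\le Y$
and large $R$, only the nearer corner of $\phi_0$ can be reached. The three
cases give respectively
\[
\max\Big(y_j,-\frac{s_j}{Rs_p}\Big),\qquad
\min\Big(y_j,\frac{s_j}{Rs_p}\Big),\qquad
\min\Big(y_j,\sqrt{\tfrac2m}\,\frac{s_j}{s_m}\Big).
\]
The ratio $s_j/(Rs_p)$ is at most $1/R$ for $j\ge p$ and at least $R$ for
$j<p$. Also $s_j/s_m\ge R^2$ for $j<m$. For large $R$, these expressions are
thus within $1/R$ of $F_j(t,y)$.

\emph{The sigmoid and the input.} Put $e_0=1/(R^2s_1)$. Convolve $\phi_0$
with a narrow Gaussian density and divide by the slope at zero. This gives
a sigmoid $\phi$ of maximum slope $1$ with
\[
\sup|\phi-\phi_0|\le e_0,\qquad\phi'\ge\tfrac12\ \text{ on }[-1,1].
\]
For the last bound, note that $\phi'(\pm1)$ is the Gaussian mass of $[0,2]$
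divided by that of $[-1,1]$. Next, let $\theta^*$ be a smooth $T$-periodic
function with values in $[-1+e_0,1-e_0]$, which agrees with $\theta^\circ$
on $[0,T]$ outside a set of measure $1/R$. The common input is
\[
u=-\phi(\theta^*)-\frac{\dot\theta^*+\theta^*}{\nu n}.
\]

\emph{A trapping region in $\sM'$.} By (\ref{theta}), the error
$e=\theta-\theta^*$ satisfies
\[
\dot e=-e-\nu n\big(\phi(\theta)-\phi(\theta^*)\big)-\nu\sum_js_jw_j .
\]
Let $\sT'=\{x\in\sM':\zeta\in\sT,\ |\theta-\theta^*(0)|\le e_0\}$, and
consider a solution starting in $\sT'$. We have $n\ge s_0^2=R^4s_1^2$. If
$|e|=e_0$ at some time in $[0,T]$, then for large $R$
\[
n|\phi(\theta)-\phi(\theta^*)|\ge\tfrac12R^2s_1>\sqrt m\,Ys_1
\ge\Big|\sum_js_jw_j\Big|,
\]
so $e\dot e<0$ at that time. Hence $|e|<e_0$ on $(0,T]$.

Replacing $(\phi_0,\theta^*)$ by $(\phi,\theta)$ in (\ref{zeta}) changes
$w_j$ by at most $4s_je_0\le4/R^2$. On the exceptional set where
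$\theta^*\ne\theta^\circ$, we still have $|w-F(t,y)|\le2Y$. Consequently
\[
\int_0^T|w-F(t,W\zeta)|\,dt=O(1/R),
\]
which is below $\Delta$ for large $R$. By lemma~\ref{lem:trap}, the time-$T$
map sends $\sT'$ into its interior relative to $\sM'$.

\emph{A trapping region in $\R^n$.} On $\sM'^\perp$, the matrix $K$ is
symmetric with eigenvalues close to $\nu<1/2$. Apply theorem~\ref{th:suff}
to $\sM'$, with the bounds $3/4$ and $1/2$ in place of $\alpha$ and $\beta$.
It gives a positive definite quadratic form $E$ on $\sM'^\perp$ which
decreases exponentially along all solutions. By continuity and compactness,
for small $c>0$ the time-$T$ map sends
\[
\sT''=\sT'+\{x\in\sM'^\perp:E(x)\le c\}
\]
into its interior. This compact set has nonempty interior, and it contains
no synchronous state because $0\notin\sT$.

Solutions starting in $\sT''$ are therefore bounded away from synchrony at
all multiples of $T$. The vector field is globally Lipschitz and synchrony
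is flow-invariant, so the distance to synchrony grows by at most a fixed
factor within a period. It is thus bounded below at all times.\ $\Box$

\section{Networks with unequal inputs}

The sigmoid in theorem~\ref{th:main} was chosen close to a saturated linear
function. If the units may receive different inputs, any sigmoid will do.

\begin{theorem}\label{th:unequal}
Fix any sigmoid $\phi$ of maximum slope $\mu$, and let $\alpha,\beta>0$.
Consider normal matrices $K$ of arbitrary size with zero diagonal,
$\lmax(K)\le\alpha$ and $\|K_a\|\le\beta$.
\begin{enumerate}
\item[(i)] If (\ref{parabola}) fails, there are such a matrix, with
$\mu\lmax(K)<1$, and a smooth periodic input for which (\ref{model}) has two
distinct solutions of the same period as the input.
\item[(ii)] For every $\gamma<\mu\kappa$, there are such a matrix and a
smooth periodic input for which (\ref{model}) has a periodic solution with
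a real Floquet exponent larger than $\gamma-1$. Thus the rate $1-\mu\kappa$
cannot be improved uniformly over the class.
\end{enumerate}
\end{theorem}

\pf Take $z_0=(\alpha+\ii\beta)/\kappa$, a small $\epsilon$, and the objects
of lemma~\ref{lem:trap}. For $y_j\ne0$, write $F_j(t,y)=d_j(t,y_j)y_j$. The
function $d_j$ has values in $[0,1]$, is piecewise constant in $t$, and is
continuous in $y_j\ne0$. The increasing branch of $\phi'$ has a continuous
inverse $\chi:(0,1]\to\R$.

For small $d_0>0$, approximate $\chi(\max(d_j,d_0))$ uniformly by smooth
$T$-periodic functions $\theta_j(t,y_j)$, on $|y_j|\le Y$ and outside small
neighborhoods of $y_j=0$ and of the switching times. Since $0\le\phi'\le1$,
these neighborhoods contribute arbitrarily little to the integral below. So
the map $H^0_j(t,y)=\phi'(\theta_j(t,y_j))y_j$ can be made to satisfy
\[
\int_0^T\sup_{|y|\le Y}|H^0(t,y)-F(t,y)|\,dt\le\Delta/2 .
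\]
For small $c>0$, the same integral is at most $\Delta$ with $H^0$ replaced
by
\[
H^c_j(t,y)=\frac{\phi(\theta_j(t,y_j)+cy_j)-\phi(\theta_j(t,y_j))}c .
\]
In both cases $|H^c(t,y)|\le|y|$. By lemma~\ref{lem:trap} and Brouwer's
fixed point theorem, for each small $c\ge0$ the equation
\[
\dot\zeta=-\zeta+H^c(t,W\zeta)
\]
has a nonzero $T$-periodic solution. Let $\theta(t)$ be the vector of the
$\theta_j$ evaluated along this solution.

For (i), choose $\epsilon$ so that (\ref{margin}) holds, and take $c>0$. Put
$x=W^{-1}\theta$ and $u=\dot x+x-\phi(\theta)$. Then both $x$ and $x+c\zeta$
are $T$-periodic solutions of the rate equation with weight matrix $B=W$.

For (ii), choose $\epsilon$ so that $\gamma'=\kappa/(1+\epsilon)>\gamma$,
and take $c=0$. The matrix $B=\gamma'W$ has $\lmax(B)=\alpha$ and
$\|B_a\|=\beta$. Choose the input so that $x(t)=B^{-1}\theta(\gamma't)$ is a
solution. Substitution shows that $e^{(\gamma'-1)t}\zeta(\gamma't)$ solves
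its variational equation, so $\gamma'-1$ is a Floquet exponent.

In both cases, apply section~\ref{sec:pop} to $B$ with all $s_j$ equal and
large. The resulting $K$ is normal, has zero diagonal and acts as $B$ on the
population values. Its additional eigenvalues are real and arbitrarily
close to zero, so the bounds are preserved.\ $\Box$

\medskip\noindent{\bf Remark :} The variable $y=Kx$ satisfies
$\dot y=-y+K\phi(y)+Ku(t)$, which is the driven model of~\cite{KES}. The two
solutions in (i) remain distinct in this variable, since $W$ is invertible.
So this model is not contracting in any metric, constant or not. Yet
$\mu K-I$ has negative definite symmetric part, and in particular is
diagonally stable. This answers the question of~\cite{KES} in the negative.

\section{Examples}

We end with two small networks and some remaining questions.

\subsection{A ring of three units}

With two units, equal row sums force $K$ to be symmetric. Three units
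already contradict the condition $\mu\lmax(K)<1$. Fix any sigmoid and any
$\alpha>0$, and let
\[
(Kx)_i=g(x_{i-1}-x_{i+1})-\alpha(x_{i-1}+x_{i+1}),\qquad
i\in\mathbb Z/3\mathbb Z .
\]
Then $\lmax(K)=\alpha$ for every $g$. We show that for large $g$ and a
suitable smooth periodic common input, an open set of initial states does
not synchronize. Rescaling the state and shifting the input, we may assume
$\phi(\pm\infty)=\pm1$.

Let $\sigma$ be the square wave of period $6d$ equal to $1$ on $[0,3d)$ and
to $-1$ on $[3d,6d)$. The periodic solution of $\dot X=-X+\sigma$ satisfies
$X(t+3d)=-X(t)$, and $X(t)=t-3d/2+O(d^2)$ on $[0,3d]$. Put
\[
\sigma_i(t)=\sigma(t-2id),\quad X_i(t)=X(t-2id),\quad
Z_i=X_{i-1}-X_{i+1},\quad Q=\sigma_0+\sigma_1+\sigma_2 .
\]
On $[0,d)$ we have $(\sigma_0,\sigma_1,\sigma_2)=(1,-1,1)$ and
\[
(Z_0,Z_1,Z_2)=(2t,\,-2d,\,2d-2t)+O(d^2).
\]
Advancing time by $d$ permutes the indices cyclically and reverses all
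signs. We can therefore fix $d<1$ so small that, at all times,
\[
\sigma_i(Z_i+dQ)\ge d/2\quad\text{for all }i,\qquad\max_i|Z_i|\ge d .
\]

Choose a smooth $2d$-periodic function $\tilde Q$ which differs from $Q$ on
so small a set that
$2\int_0^te^{t'-t}\mathbf 1_{\{\tilde Q\ne Q\}}(t')\,dt'\le d/32$ for all
$t$. Let $v=-gd\tilde Q/(2\alpha)$, take $u=\dot v+v$, and write
$x_i=X_i+v+\delta_i$. Then
\[
\dot\delta_i=-\delta_i+\phi((Kx)_i)-\sigma_i .
\]
While $\max_i|\delta_i|\le d/8$ and $\tilde Q=Q$, we have
$\sigma_i(Kx)_i\ge gd/4-4\alpha$. For large $g$, the forcing
$\phi((Kx)_i)-\sigma_i$ then has modulus at most $d/32$. At the other times
its modulus is at most $2$. By variation of constants,
$\max_i|\delta_i(0)|<d/32$ implies $\max_i|\delta_i(t)|\le3d/32<d/8$ for all
$t$. Hence $\max_{i,j}|x_i-x_j|\ge3d/4$ forever.

\subsection{An antisymmetric pair}

Let $\mu=1$ and
$K=\left(\begin{smallmatrix}0&-g\\ g&0\end{smallmatrix}\right)$. It is shown
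in~\cite{KES} that for $g\ge2$ no constant metric establishes contraction
over the slope range $[0,1]$. At $g=2$, however, corollary~\ref{cor:suff}
applies with $\alpha=0$ and $\beta=2$, and any two trajectories approach
each other exponentially under every input. The absence of a constant
metric is therefore not a lower bound for the dynamics. This is why
theorems~\ref{th:main} and~\ref{th:unequal} have to construct actual
solutions.

\subsection{Remaining questions}

The proof of theorem~\ref{th:suff} shows that each fixed network does
strictly better than the rate $1-\mu\kappa$. We have not determined the
threshold for a given number of units. Nor have we determined the
equal-input threshold for a prescribed sigmoid such as $\tanh$, since
section~\ref{sec:common} uses two sharp corners. For such a sigmoid,
(\ref{parabola}) remains sufficient, and the ring of three units shows that
some bound on the antisymmetric part is necessary.

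\end{document}
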